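# Critical sampling rate of a simulated annealing algorithm with noisy observations on an infinite state space

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite space, simulated annealing still converges when the cost is estimated from mini-batches of size $t^\alpha$, however small $\alpha>0$ is. Bouttier and Gavra, who proved this, suggested that coercivity of the cost could replace finiteness. We determine how far this is true. For costs on $\mathbb Z^p$, $p\ge2$, that grow like $|x|^\theta$ with $0<\theta\le p$, convergence is guaranteed if and only if $\alpha>(p-\theta)/(2p-\theta)$. The lower bound comes from a single cost with no local minimum other than the global one. At or below the threshold, any non-constant additive sub-Gaussian noise can drive the algorithm to infinity on this cost. Above the threshold, the error probability is asymptotically equivalent to that of the noise-free algorithm. If the partition function is only assumed to be finite, the critical exponent is $1/2$.

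## 1 Introduction

This paper deals with the stochastic global optimization problem

$$\text{Find}\quad x^\star\in\operatorname*{argmin}_{x\in E}J(x),\qquad J(x)=\mathbb E_\omega\,U(x,\omega),\tag{$*$}$$

in which $J$ is known only through samples of $U$. The noisy simulated annealing algorithm (NSA) of Bouttier and Gavra [1] performs Metropolis steps at inverse temperature $\beta_t=b\log(1+td)$. Each value of $J$ is replaced by the average of about $n_t=(1+t)^\alpha$ fresh samples. A run of length $t$ therefore uses on the order of $t^{1+\alpha}$ evaluations. We look for the smallest admissible $\alpha$ when $E$ is infinite.

### 1.1 Previous works: simulated annealing without noise

Let $m^\star$ be the maximal depth of a well that does not contain a given global minimum. On a finite space, the noise-free algorithm converges when $m^\star b<1$, by results of Hajek [6] and of Holley and Stroock [8].

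On an unbounded space one must also rule out escape to infinity. For the annealing diffusion, Fournier and Tardif [3] showed that the same cooling condition suffices for any coercive cost whose partition function is finite at some temperature. Without noise, a very mild growth of the cost is thus enough.

### 1.2 Simulated annealing with noisy evaluations

Gelfand and Mitter [4] studied noisy evaluations on a finite space, and Gutjahr and Pflug [5] obtained convergence under a condition that amounts to $\alpha>2$. Bouttier and Gavra [1, Theorem 2] proved that

$$m^\star b<\min(1,\alpha/2)\quad\Longrightarrow\quad \mathbb P\big(J(\widetilde X_t)>\min J+\epsilon\big)\le C\,\mu_{\beta_t}(J>\min J+\epsilon)^{1/2},\tag{1}$$

where $\widetilde X_t$ is the state of NSA and $\mu_{\beta_t}$ is the Gibbs measure. They regard the finiteness of $E$ as their most restrictive hypothesis. They indicate that coercivity assumptions could stand in for it, and leave this extension open [1, Section 2.2].

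Rubenthaler, Rydén and Wiktorsson [12] allow a continuous space, with a different acceptance function. Their cost is bounded and their proposal satisfies a Doeblin condition, so the question of escape does not arise.

### 1.3 Noisy Metropolis chains at a fixed temperature

Nicholls, Fox and Muir Watt [11] observed that, for an asymptotically normal estimator, the noisy Metropolis chain is within $O(1/n)$ of a reversible one, namely the penalty method of Ceperley and Dewing [2]. We prove and use a uniform version of this cancellation.

Errors in the acceptance probability can nevertheless accumulate. Zhang, Cooper and De Sa [13] showed that an inexact mini-batch chain can have a large bias. Medina-Aguayo, Lee and Roberts [10] built transient noisy chains, using either an asymmetric proposal or a state-dependent noise with a pattern of period three. Their examples are the closest to ours. We have to work with a symmetric proposal, a state-independent noise that vanishes with time, and a temperature that tends to zero.

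In the opposite direction, Lin, Liu and Smith [9] showed that certain Gibbs samplers tolerate errors of roughly the square root of their convergence rate. Our exponent $1/2$ is similar in spirit.

### 1.4 Main contributions

**Coercivity does not replace finiteness.** For $p\ge2$ and $0<\theta<p$, we construct a cost $J\asymp|x|^\theta$ on $\mathbb Z^p$ whose only local minimum is the global one. On this cost NSA escapes to infinity with positive probability whenever $\alpha\le(p-\theta)/(2p-\theta)$. Since $m^\star=0$, the condition in (1) holds for all $b$ and $\alpha$. So (1) already fails for a cost of quadratic growth on $\mathbb Z^3$, observed with bounded i.i.d. noise and batches of size $t^{1/4}$.

**The threshold is exact.** Above it, NSA converges for every cost of that growth as soon as $m^\star b<1$. We prove this on any graph of bounded degree. The threshold depends only on the volume of the sublevel sets of $J$, and not on $m^\star$, on $b$ or on the size of the noise.

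**Rate of convergence above the threshold.** For sublevel sets of polynomial volume, we show that $\mathbb P(\widetilde X_t\in F)\sim\mu_{\beta_t}(F)$ for every non-empty set $F$. This removes from (1) both the square root and the constraint $m^\star b<\alpha/2$.

### 1.5 A leading example: a ratchet driven by the noise

The following heuristic explains the exponent. It is made rigorous in Section 4.

Noise multiplies the acceptance probability of an uphill move by about $\Phi=\mathbb E e^{-\beta_t\bar\xi}$, where $\bar\xi$ is the estimation error. The excess $\Phi-1$ is of order

$$\eta_t=\beta_t^2/n_t .$$

Consider a tooth with successive costs $0,h,2h,0$. Crossing it forwards takes two uphill moves and gains a factor $\Phi^2$. Crossing it backwards takes one and gains only $\Phi$. A line of teeth therefore creates a drift of order $\eta_t$, much as in Parrondo's games [7], and by time $t$ the process has passed $k\approx t\eta_t$ teeth.

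Now coil this line in $\mathbb Z^p$. Its $k$-th tooth is at distance $k^{1/p}$ from the origin, so the cost along the line only needs to grow like $k^{\theta/p}$. The ratchet beats this slope when $\eta_t\gg\beta_t(t\eta_t)^{\theta/p-1}$, that is, when $\alpha\le(p-\theta)/(2p-\theta)$.

### 1.6 Outline of the paper

Section 2 gives the setting and the results. Section 3 compares the generator of NSA with a reversible one. Section 4 proves the lower bound. Sections 5 and 6 prove the matching convergence theorem, using a lemma on electrical networks whose proof is in Appendix A.

## 2 Noisy simulated annealing: statement and results

### 2.1 The algorithm

We consider Algorithm 1 of [1], started from a deterministic point.

> **Algorithm (NSA).** At each ring $t$ of a Poisson clock of rate one, with current state $x$:
>
> 1. Draw a candidate $y\sim q_0(x,\cdot)$ and a batch size $N_t\sim1+\mathrm{Poisson}(n_t)$.
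> 2. Compute $\widehat J(x)$ and $\widehat J(y)$, each as the mean of $N_t$ new independent observations.
> 3. Move to $y$ with probability $\exp\big(-\beta_t(\widehat J(y)-\widehat J(x))_+\big)$.

### 2.2 General setting and notations

- **State space.** $E$ is finite or countable. The proposal $q_0$ is symmetric and irreducible. We write $x\sim y$ if $x\ne y$ and $q_0(x,y)>0$, and we assume that $q_0(x,y)\ge q_->0$ in that case. Degrees are thus bounded. On $\mathbb Z^p$, $q_0$ is the simple random walk and $|\cdot|$ is the $\ell^1$ norm.

- **Cost.** We normalize $\min J=0$ and fix a minimizer $x^\star$. For $1\le\kappa<\infty$, condition $(G_\kappa)$ means that $|\{J\le u\}|\le Cu^\kappa$ for all $u\ge1$. The weaker condition $(G_\infty)$, which is always in force, means that $\sum_xe^{-\bar\beta J(x)}<\infty$ for some $\bar\beta>0$.

- **Depth.** The elevation of a path is the maximum of $J$ along it. We let $m^\star$ be the smallest number such that every $x$ is joined to $x^\star$ by a path of elevation at most $J(x)+m^\star$.

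- **Noise.** There is $\sigma>0$ such that $\mathbb Ee^{s(U(x,\omega)-J(x))}\le e^{\sigma^2s^2/4}$ for all $x\in E$ and $s\in\mathbb R$. This covers bounded noise and Gaussian noise.

- **Parameters.** $b,d,\alpha>0$, and $\beta_t,n_t,\eta_t$ are as in Section 1. We put $\nu_t(x)=e^{-\beta_tJ(x)}$ and, once $\beta_t\ge\bar\beta$, $\mu_{\beta_t}=\nu_t/\nu_t(E)$.

The positive constants $c,C$ may change from line to line. They may depend on the data above, but not on time, on the edge, or on the auxiliary sets and levels under consideration.

### 2.3 Tool for the analysis: the NSA process

The algorithm defines a Markov process $(\widetilde X_t)_{t\ge0}$ with jump rates

$$\widetilde q_t(x,y)=q_0(x,y)\,\mathbb E\,e^{-\beta_t(J(y)-J(x)+\bar\xi_t)_+},\qquad x\sim y.$$

Here $\bar\xi_t$ is the mean of $N_t$ independent copies of the error $\xi$ made on $J(y)-J(x)$ by one pair of observations. The variable $\xi$ is centered and satisfies $\mathbb Ee^{s\xi}\le e^{\sigma^2s^2/2}$. Exchanging $x$ and $y$ replaces its law by that of $-\xi$. Setting $\xi=0$ gives the noise-free rates $q_{\beta_t}$.

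By distinguishing whether $\bar\xi_t\ge-\Delta/2$, we see that a move which raises the cost by at least $\Delta>0$ is accepted with probability at most

$$e^{-\beta_t\Delta/2}+e^{-\Delta^2/(8\sigma^2)}.\tag{2}$$

The process *restricted* to a set is obtained by rejecting all proposals outside that set. When both are driven by the same random variables, it coincides with $\widetilde X$ until $\widetilde X$ leaves the set.

### 2.4 Divergence and convergence results

Define

$$\alpha_\kappa=\frac{\kappa-1}{2\kappa-1}\quad(1\le\kappa<\infty),\qquad\alpha_\infty=\frac12 .$$

**Theorem 1.** *Let $p\ge2$ and $1<\kappa\le\infty$. Put $g(k)=k^{1/\kappa}$ if $\kappa<\infty$, and $g(k)=\log(1+k)$ otherwise. There is a cost $J$ on $\mathbb Z^p$ with the following properties.*

*(a) $c\,g(|x|^p)\le J(x)\le C\,g(|x|^p)$ for all $x$. In particular $(G_\kappa)$ holds.*

*(b) Every $x\neq0$ has a neighbour of strictly smaller cost. In particular $m^\star=0$.*

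*(c) Let $U(x,\omega)=J(x)+\omega$, where $\omega$ is any centered, non-constant, sub-Gaussian variable. For all $b,d>0$ and $0<\alpha\le\alpha_\kappa$, the event*

$$\liminf_{t\to\infty}\frac{|\widetilde X_t|^p}{t^{1-\alpha}\log^2t}>0$$

*has positive probability from every initial point. The supremum of this probability over initial points is $1$.*

**Theorem 2.** *In the setting of Section 2.2, assume $(G_\kappa)$ for some $1\le\kappa\le\infty$. If $m^\star b<1$ and $\alpha>\alpha_\kappa$, then $\mathbb P(J(\widetilde X_t)=0)\to1$. If moreover $\kappa<\infty$, then for every non-empty $F\subset E$,*

$$\mathbb P(\widetilde X_t\in F)=(1+o(1))\,\mu_{\beta_t}(F).$$

*In particular, for $\kappa<\infty$, $\mathbb P(J(\widetilde X_t)>\epsilon)=O(t^{-b\epsilon})$ for every $\epsilon>0$.*

Theorem 2 includes the noise-free algorithm, whose law does not depend on $\alpha$. That algorithm therefore converges on the cost of Theorem 1, for every $b$. Taking $\kappa=p/\theta$ or $\kappa=\infty$ in the two theorems gives an exact criterion.

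**Corollary 1.** *Fix $p\ge2$, $0<\theta\le p$, parameters $b,d,\alpha>0$, and an additive noise as in Theorem 1. NSA converges in probability to the global minima, for every cost on $\mathbb Z^p$ with $m^\star b<1$ and $J(x)\asymp|x|^\theta$ at infinity, if and only if*

$$\alpha>\frac{p-\theta}{2p-\theta}.$$

*If the growth condition is replaced by $(G_\infty)$, the criterion becomes $\alpha>1/2$.*

**Remark 1.** As in [1], no regularity is asked of the cost, and the cost of Theorem 1 is neither convex nor Lipschitz. The lower bound concerns NSA and not all algorithms. We do not treat the critical cooling $m^\star b=1$.

**Sketch of the proof.** The noise changes each rate by a relative amount $O(\sqrt{\eta_t})$, but it violates detailed balance only by $O(\eta_t)$. For Theorem 1, we turn the ratchet of Section 1.5 into an explicit function with positive drift.

For Theorem 2, we follow the general plan of [3]: an a priori bound, then confinement, then relaxation in a bounded region. The a priori bound now grows with time, and only keeps the cost below a level $u\approx t^{1-2\alpha}$. Just above that level lies a band of costs containing $O(u^{\kappa-1})$ points. We show that no ratchet can cross this band if $\eta_tu^{\kappa-1}$ is polynomially small, which is the condition $\alpha>\alpha_\kappa$.

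## 3 Proof, part 1: comparison with a reversible generator

**Lemma 1.** *For every integer $k\ge0$ and all $t\ge1$,*

$$\mathbb E\big[|\bar\xi_t|^ke^{2\beta_t|\bar\xi_t|}\big]\le C_k\,n_t^{-k/2}.\tag{3}$$

*If $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$, then $F(t)=\mathbb Ee^{\beta_t\varphi(\bar\xi_t)}$ satisfies $|F(t)-1|\le C\sqrt{\eta_t}$ and $|F'(t)|\le C\beta_t/t$.*

**Proof.** Given $N_t=N$, the variable $\bar\xi_t$ is sub-Gaussian with variance factor $\sigma^2/N$. By the Cauchy–Schwarz inequality, the conditional expectation in (3) is at most $C_kN^{-k/2}e^{4\sigma^2\beta_t^2/N}$. Since $\mathbb P(N_t\le n_t/2)\le e^{-n_t/8}$ and $\beta_t^2=o(n_t)$, we get (3). The bound on $F-1$ follows.

Now view $F$ as a function of $(\beta,n)$. By (3), $|\partial_\beta F|\le Cn^{-1/2}$. Differentiating the Poisson weights gives

$$\partial_nF=n^{-1}\,\mathbb E\big[(e^{\beta\varphi(\bar\xi)}-1)(N-1-n)\big].$$

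Hence $|\partial_nF|\le C\beta/n$, by Cauchy–Schwarz and (3). It remains to use $\beta_t'\le b/t$ and $n_t'\le\alpha n_t/t$. ∎

For $x\sim y$, define a symmetric conductance $w_t$ and an antisymmetric defect $a_t$ by

$$\nu_t(x)\,\widetilde q_t(x,y)=w_t(x,y)\big(1+a_t(x,y)\big).$$

The net flux of a measure $f\nu_t$ from $x$ to $y$ is then

$$w_t(x,y)\big[f(x)-f(y)+a_t(x,y)\big(f(x)+f(y)\big)\big].\tag{4}$$

**Lemma 2.** *There is $t_0$ such that for all $t\ge t_0$ and all $x\sim y$:*

*(i) $\frac12q_{\beta_t}(x,y)\le\widetilde q_t(x,y)\le2q_{\beta_t}(x,y)$.*

*(ii) $w_t(x,y)=q_0(x,y)\,e^{-\beta_t\max(J(x),J(y))}R_t(x,y)$, with $\frac12\le R_t\le2$ and $|\partial_tR_t|\le C\beta_t/t$.*

*(iii) $|a_t(x,y)|\le C\eta_t$ and $\int_t^\infty|\partial_sa_s(x,y)|\,ds\le C\beta_t\eta_t$.*

**Proof.** We may assume that $\Delta=J(y)-J(x)\ge0$. The ratios $\widetilde q_t/q_{\beta_t}$ in the directions $x\to y$ and $y\to x$ are

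$$R^+_t=\mathbb E\,e^{\beta_t\min(\Delta,-\bar\xi_t)},\qquad R^-_t=\mathbb E\,e^{\beta_t\min(0,\Delta+\bar\xi_t)}.$$

Lemma 1 applies to both. This proves (i) and (ii), with $R_t=(R_t^++R_t^-)/2$.

For (iii), we have $a_t(x,y)=(R_t^+-R_t^-)/(2R_t)$. Since $\bar\xi_t$ is centered,

$$R_t^+-R_t^-=\mathbb E\big[(e^{-\beta_t\bar\xi_t}-1)\min(1,e^{\beta_t(\Delta+\bar\xi_t)})\big]=F_1(t)-F_2(t),$$

where $F_i(t)=\mathbb E\,\psi_i(\beta_t,\bar\xi_t)$ and

$$\psi_1(\beta,z)=e^{-\beta z}-1+\beta z,\qquad\psi_2(\beta,z)=(e^{-\beta z}-1)\big(1-e^{\beta(\Delta+z)}\big)_+ .$$

These functions satisfy $0\le\psi_i\le\beta^2z^2e^{\beta|z|}$ and $|\partial_\beta\psi_i|\le2\beta z^2e^{\beta|z|}$. By (3), $0\le F_i\le C\eta_t$ and $|\partial_\beta F_i|\le C\beta_t/n_t$. The first bound of (iii) follows.

Both $\psi_i$ are convex in $z$. For $\psi_2$, note that it vanishes on $[-\Delta,\infty)$, and that on $(-\infty,-\Delta]$ it is non-negative and equal to the convex function $e^{-\beta z}+e^{\beta(\Delta+z)}-1-e^{\beta\Delta}$. A mean of $N+1$ samples is the average of its leave-one-out means. By Jensen's inequality, the expectation of $\psi_i$ is therefore non-increasing in the batch size, and so $\partial_nF_i\le0$. This gives $|F_i'|\le2\beta_t'|\partial_\beta F_i|-F_i'$, whence

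$$\int_t^\infty|F_i'(s)|\,ds\le F_i(t)+C\int_t^\infty\frac{\beta_s}{s\,n_s}\,ds\le C\eta_t .$$

Finally, (ii) gives $|\partial_sa_s|\le C(|F_1'|+|F_2'|+\beta_s\eta_s/s)$, and we integrate. ∎

We enlarge $t_0$ so that $\beta_{t_0}\ge\bar\beta+2$ and $\eta_t$ is decreasing on $[t_0,\infty)$.

## 4 Proof, part 2: escape to infinity

### 4.1 Construction of the cost

**A coiled path.** A cube of $\mathbb Z^p$ with an odd number of points per side has a Hamiltonian path between two opposite corners. This follows by induction on $p$, by traversing successive layers forwards and backwards. The cubes $[2^i-2,2^{i+1}-2]^p$, $i\ge1$, meet only at consecutive corners. Concatenating their Hamiltonian paths gives a self-avoiding path $(\gamma_j)_{j\ge0}$ with $\gamma_0=0$ and $1+|\gamma_j|\asymp(1+j)^{1/p}$.

**The track.** Define the *rail* by $v_{5j+i}=5\gamma_j+i(\gamma_{j+1}-\gamma_j)$ for $0\le i\le4$. Choose a standard basis vector $e_j$ orthogonal to $\gamma_{j+1}-\gamma_j$, and define the $j$-th *tooth* by

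$$r_j=v_{5j+2}+e_j,\qquad r_j'=v_{5j+3}+e_j .$$

*Cell* $j$ consists of $v_{5j},\dots,v_{5j+4},r_j,r_j'$. The *track* is the union of all cells. We claim that the only lattice edges between its points are those shown here:

```
                      r_j ---- r'_j
                       |        |
--- v_5j -- v_5j+1 -- v_5j+2 -- v_5j+3 -- v_5j+4 -- v_5j+5 ---
```

To see this, reduce coordinates modulo $5$. A rail point has at most one non-zero residue. A tooth point has exactly two, one equal to $1$ and the other in $\{2,3\}$. So a tooth point can be adjacent only to its partner and to its own rail point. Two adjacent rail points lie on a common edge of the coarse lattice $5\mathbb Z^p$, and one of them is interior to it. That edge is then part of the rail, so the two points are consecutive.

**The cost.** Let $h_j=1/\log(j+3)$ and set

$$J(v_k)=g(k),\qquad J(r_j)=g(5j+2)+h_j,\qquad J(r_j')=g(5j+3)+2h_j .$$

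Off the track, set $J(x)=C_0\,g(|x|^p)$.

The function $g$ is increasing and concave with $g(0)=0$, so changing its argument by a bounded factor changes its value by a bounded factor. Every non-zero point $x$ in cell $j$, or adjacent to it, satisfies $|x|^p\asymp j+1$. This proves (a). It also allows us to fix $C_0$ so large that

$$J(y)\ge J(x)+g(j+1)\quad\text{if $x$ is in cell $j$, $y\sim x$, and $y$ is off the track.}\tag{5}$$

On the track, (b) is clear. A point off the track has a neighbour of smaller norm. If this neighbour is off the track, it has smaller cost by definition, and otherwise it has smaller cost by (5). This proves (b).

### 4.2 A function with positive drift

Fix the noise and the parameters as in (c). Let $Y$ be the process restricted to the track, and $\mathcal L_t$ its generator. Since $\alpha\le1/2$, we have for large $t$

$$t\eta_t\ge c\sqrt t\,\log^2t.\tag{6}$$

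**Lemma 3.** *There are $\varepsilon>0$ and functions $\Psi_t$ on the track, of class $C^1$ in $t$, such that for all large $t$ we have $|\Psi_t-j|\le2$ on every cell $j$, and*

$$(\partial_t+\mathcal L_t)\Psi_t\ge4\varepsilon\eta_t\quad\text{on the cells $j$ with }\ \varepsilon t\eta_t\le j\le t^2 .$$

**Proof.** *Step 1: reference probabilities.* Put

$$\lambda=\mathbb Ee^{-\beta_t(\bar\xi_t)_+},\qquad\Phi=\mathbb Ee^{-\beta_t\bar\xi_t},\qquad\rho_j=e^{-\beta_th_j}.$$

The law of $\bar\xi_t$ is symmetric and is the same on all edges. Hence $\frac12\le\lambda\le1$, and

$$\Phi-1=\mathbb E\cosh(\beta_t\bar\xi_t)-1\ge\tfrac12\beta_t^2\operatorname{Var}(\xi)\,\mathbb E[1/N_t]\ge c\,\eta_t.\tag{7}$$

Also $\Phi\le2$ for large $t$, by Lemma 1. We assign the following reference acceptance probabilities:

- $\lambda$ to each move along the rail;
- $\rho_j\Phi$ to $v_{5j+2}\to r_j$ and to $r_j\to r_j'$;
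- $\rho_j^2\Phi$ to $v_{5j+3}\to r_j'$;
- $1$ to the reverse of each of these three uphill moves.

Let $\sqrt t\le j\le t^2$. For moves from cell $j$, the true and reference probabilities differ by at most

$$C\big(\beta_tg'(j)+1/t\big).\tag{8}$$

Indeed, the acceptance probability $\mathsf p(\Delta)=\mathbb Ee^{-\beta_t(\Delta+\bar\xi_t)_+}$ is $\beta_t$-Lipschitz in $\Delta$, so neglecting the increments of $g$ costs at most $\beta_tg'(j)$. Next, for $h\in\{h_j,2h_j\}$, both $|\mathsf p(h)-e^{-\beta_th}\Phi|$ and $|\mathsf p(-h)-1|$ are at most

$$\mathbb E\big[e^{\beta_t|\bar\xi_t|};\,|\bar\xi_t|>h\big]\le C_k(h\sqrt{n_t})^{-k},$$

by (3). Since $h\ge c/\log t$, this is $O(1/t)$ for a large fixed $k$.

*Step 2: a corrected position.* Call *reference drift* of a function at a point the sum, over its neighbours on the track, of the increments of the function weighted by the reference probabilities. Put

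$$\Gamma_j=\frac{\rho_j^2\Phi}{2+\rho_j\Phi},\qquad\ell_j=\frac{2\lambda}{2\lambda+(\Phi+1)\Gamma_j},\qquad s_j=\frac1{4+\ell_j}.$$

Define $\phi_t(v_{5j})=j$, and let the five increments of $\phi_t$ from $v_{5j}$ to $v_{5j+5}$ be $s_j,\,s_j,\,s_j\ell_j,\,s_j,\,s_j$. On the tooth, set

$$\phi_t(r_j)=\phi_t(v_{5j+2})+\frac{s_j\ell_j\,\rho_j\Phi}{2+\rho_j\Phi},\qquad\phi_t(r_j')=\phi_t(v_{5j+3})-\frac{s_j\ell_j}{2+\rho_j\Phi}.$$

The reference drift of $\phi_t$ is zero at $r_j$, $r_j'$, $v_{5j+1}$ and $v_{5j+4}$. At $v_{5j}$ it equals $\lambda(s_j-s_{j-1})$, which is non-negative because $\rho_j$, $\Gamma_j$ and $s_j$ increase with $j$. At $v_{5j+2}$ and $v_{5j+3}$ it equals, respectively,

$$s_j\big[(\lambda+\Phi\Gamma_j)\ell_j-\lambda\big]\qquad\text{and}\qquad s_j\big[\lambda-(\lambda+\Gamma_j)\ell_j\big].$$

Both expressions are equal to $\frac12s_j\ell_j\Gamma_j(\Phi-1)$. For $j\ge\sqrt t$ the product $\beta_th_j$ is bounded, so $\rho_j\ge c$. By (7), the common value is then at least $6\varepsilon_0\eta_t$ for some constant $\varepsilon_0>0$.

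*Step 3: spreading the drift.* Let $W$ take the values $0,1,4,4,1$ at $v_{5j},\dots,v_{5j+4}$, and the value $3$ on the teeth. Its reference drift is at least $-3\lambda-\Phi\ge-5$ at $v_{5j+2}$ and $v_{5j+3}$. It is at least $1$ at the other points of any cell $j\ge1$. Hence

$$\Psi_t=\phi_t+\varepsilon_0\eta_tW$$

has reference drift at least $\varepsilon_0\eta_t$ on all cells $j\ge\sqrt t$. For large $t$ it also satisfies $|\Psi_t-j|\le2$ on every cell $j$.

*Step 4: error terms.* On cell $j$, the values of $\phi_t-j$ are fixed smooth functions of $(\rho_j,\lambda,\Phi)\in[0,1]\times[\frac12,1]\times[1,2]$. By Lemma 1 and the bound $|\partial_t\rho_j|\le b/t$, we get $|\partial_t\Psi_t|\le C\beta_t/t=o(\eta_t)$.

Take $\varepsilon=\varepsilon_0/(16p)$ and $\varepsilon t\eta_t\le j\le t^2$. Then $j\ge\sqrt t$ for large $t$, by (6). With the convention $1/\infty=0$, we have $g'(j)\le j^{1/\kappa-1}$, so

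$$\frac{\beta_tg'(j)}{\eta_t}\le C\,\beta_t^{\,2/\kappa-3}\;t^{\,\alpha(2-1/\kappa)-(1-1/\kappa)}.$$

The exponent of $t$ is non-positive exactly when $\alpha\le\alpha_\kappa$, and the exponent of $\beta_t$ is negative. So (8) is $o(\eta_t)$, including in the case $\alpha=\alpha_\kappa$. Each neighbour is proposed at rate $1/(2p)$, and therefore $(\partial_t+\mathcal L_t)\Psi_t\ge(8\varepsilon-o(1))\eta_t$ on these cells. ∎

### 4.3 Proof of Theorem 1

It remains to prove (c). Let $T$ be a large integer, and start both $Y$ and $\widetilde X$ at $v_{20T}$, which lies in cell $4T$. Write $j_t$ for the index of the cell containing $Y_t$. For $t\ge T$, consider the martingale

$$M_t=\Psi_t(Y_t)-\Psi_T(Y_T)-\int_T^t(\partial_s+\mathcal L_s)\Psi_s(Y_s)\,ds .$$

Its jumps are bounded and occur at rate at most one, so $\mathbb EM_t^2\le Ct$. Doob's inequality on the intervals $[2^kT,2^{k+1}T]$ gives

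$$\mathbb P\big(\exists\,t\ge T:\ |M_t|>\sqrt t\log t\big)\le\sum_{k\ge0}\frac C{\log^2(2^kT)}\le\frac C{\log T}.$$

With probability tending to one as $T\to\infty$, we thus have for all $t\ge T$ that $|M_t|\le\sqrt t\log t$ and that the clock rings at most $2t$ times before $t$. On this event, $j_t\ge2T$ for $t\le T$, and $j_t\le6t<t^2$ for $t\ge T$.

Let $\tau=\inf\{t\ge T:j_t<\varepsilon t\eta_t\}$. On the same event, for finite $t\in[T,\tau]$, Lemma 3 and (6) give

$$j_t\ge2T-4+4\varepsilon(t-T)\eta_t-\sqrt t\log t\ge T+2\varepsilon t\eta_t.\tag{9}$$

By right-continuity, $\tau=\infty$. So (9) holds for all $t\ge T$, and $j_t\ge T+\sqrt t$ for all $t\ge0$.

We now compare $Y$ with $\widetilde X$. By (2) and (5), the probability that they separate at a time $t$ with $j_t\ge T+\sqrt t$ is at most

$$\int_0^\infty\Big(e^{-\beta_tg(T+\sqrt t)/2}+e^{-g(T+\sqrt t)^2/(8\sigma^2)}\Big)\,dt .$$

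The integrand is bounded, and is $O(e^{-c\log^2t})$ uniformly in $T$. By dominated convergence, the integral tends to zero as $T\to\infty$.

Since $|Y_t|^p\ge c\,j_t$, the event in (c) has probability tending to one. From any other initial point, the process is at $v_{20T}$ at time $T$ with positive probability, and the same argument applies from that time on. ∎

## 5 Proof, part 3: confinement

We return to the general setting of Section 2.2.

### 5.1 An a priori bound on the cost

The next lemma uses an idea of Fournier and Tardif [3, Lemma 5], which is to measure entropy against the unnormalized Gibbs measure. To obtain an exponential moment, we apply it to an $L^{1+s}$ norm whose exponent varies with time.

**Lemma 4.** *For all $x\in E$ and $t\ge t_0$,*

$$\mathbb E\big[e^{J(\widetilde X_t)}\,\big|\,\widetilde X_{t_0}=x\big]\le C\exp\Big(CJ(x)+C\int_{t_0}^t\eta_u^2\,du\Big).\tag{10}$$

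*Consequently, if $\zeta>\max(0,1-2\alpha)$, then $\mathbb P(J(\widetilde X_t)>t^\zeta)=O(t^{-A})$ for every $A>0$.*

**Proof.** By Fatou's lemma, it suffices to prove (10) for the process restricted to a finite set, with constants that do not depend on this set. Let $m_t$ be its law. Put

$$\beta_*=\bar\beta+1,\qquad s=s_t=\frac1{\beta_t-\beta_*}\in(0,1],\qquad f=\frac{m_t}{\nu_t},\qquad z=m_t\,e^{\beta_*J}.$$

Since $s\beta_t=1+s\beta_*$, we have

$$Q_t:=\sum_y\nu_tf^{1+s}=\sum_ym_t\,e^Jz^s .$$

The last expression depends on $t$ only through $m_t$ and $s_t$.

*Variation of $s_t$.* Its contribution to $Q_t'$ is

$$|s_t'|\sum_ye^{-\bar\beta J}z^{1+s}\log(1/z)\le C|s_t'|,$$

because $z^{1+s}\log(1/z)\le1$ for all $z\ge0$.

*Variation of $m_t$.* Its contribution is a sum over edges. Orient each edge $(y,y')$ so that $f(y)\le f(y')$. The term of this edge is the flux (4) from $y$ to $y'$, multiplied by $(1+s)(f(y')^s-f(y)^s)$.

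This term can be positive only if $f(y')-f(y)\le2|a_t|f(y')$. In that case the flux is at most $2w_t|a_t|f(y')$. Since $s\le1$, we also have $f(y')^s-f(y)^s\le2|a_t|f(y')^s$. By Lemma 2, the term is at most $C\eta_t^2\,q_0(y,y')\,\nu_t(y')f(y')^{1+s}$.

Summing, $Q_t'\le C\eta_t^2Q_t+C|s_t'|$. Moreover $Q_{t_0}\le e^{(1+\beta_*)J(x)}$ and $\int_{t_0}^\infty|s_t'|\,dt\le1$. Separating the points with $z\le1$ from the others gives

$$\sum_ym_te^J\le\sum_ye^{-\bar\beta J}+Q_t .$$

Grönwall's lemma now yields (10).

*The initial period.* We claim that $\mathbb P(J(\widetilde X_{t_0})>L)=O(L^{-k/2})$ as $L\to\infty$, for every integer $k$. Consider the following three events:

- the clock rings more than $k$ times before time $L^{-1/2}$;
- it rings more than $L^{1/4}$ times before $t_0$;
- a move raising the cost by more than $L^{2/3}$ is accepted during $[L^{-1/2},t_0]$.

Each has probability $O(L^{-k/2})$, the last one by (2). Outside them, $J(\widetilde X_{t_0})\le C_k+L^{11/12}$, where $C_k$ is the maximum of $J$ within $k$ steps of the initial point. This proves the claim.

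Finally, $\int_{t_0}^t\eta_u^2\,du=o(t^\zeta)$. Apply the claim with $L=ct^\zeta$ and $c$ small, and then apply Markov's inequality to (10). ∎

### 5.2 The invariant measure of a small set

Consider a finite connected graph $B$ with positive conductances $w$ and a root $o$. Orient its edges arbitrarily and write $\nabla V(e)=V(e^-)-V(e^+)$. For $x\ne o$, let $V^x$ be the solution of

$$V^x(o)=0,\qquad\sum_{y'\sim y}w(y,y')\big(V^x(y)-V^x(y')\big)=\mathbf 1_{y=x}\quad(y\ne o).\tag{11}$$

The unit current from $x$ to $o$ is $i^x=w\nabla V^x$. We set $i^o=0$. The following lemma is proved in Appendix A.

**Lemma 5.** *We have $|i^x(e)|\le1$. If the conductances depend differentiably on $t$, and $\Lambda=|B|\max w/\min w$, then*

$$|\partial_ti^x(e)|\le8\log(18\sqrt\Lambda)\,\max_{e'}|\partial_t\log w(e')| .$$

The logarithmic dependence on $|B|$ keeps the quantity $\delta$ below linear in $|B|$. The exact threshold depends on this.

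**Lemma 6.** *There is $\delta_0\in(0,1]$ with the following property. Let $T\ge t_0$ and $K\ge1$. Let $B\subset E$ be a finite connected set on which $J$ varies by at most $K$, and assume that*

$$\delta:=|B|K^2\beta_T^4/n_T\le\delta_0 .$$

*Then there are functions $H_t:B\to[\frac12,2]$, $t\ge T$, such that $H_t\nu_t$ is invariant for the rates $\widetilde q_t$ restricted to $B$, and*

$$\sup_{t\ge T}\|H_t-1\|_\infty+\int_T^\infty\|\partial_t\log H_t\|_\infty\,dt\le C\delta .$$

**Proof.** Equip $B$ with the conductances $w_t$. The measure $H\nu_t$ is invariant if and only if its flux (4) is orthogonal to every gradient. The gradients $\nabla V^x$ span all gradients. The scalar product of the flux with $\nabla V^x$ equals $H(x)-H(o)+\mathcal K_tH(x)$, where

$$\mathcal K_tH(x)=\sum_ei_t^x(e)\,a_t(e)\,\big(H(e^-)+H(e^+)\big).$$

Since $\mathcal K_tH(o)=0$, it suffices to solve $H+\mathcal K_tH=\mathbf 1$.

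There are at most $C|B|$ edges. By Lemmas 2 and 5, the norm of $\mathcal K_t$ on $\ell^\infty(B)$ is at most $C|B|\eta_t\le C\delta$, which is at most $1/3$ if $\delta_0$ is small. So $H_t=(I+\mathcal K_t)^{-1}\mathbf 1$ exists, and $\|H_t-1\|_\infty\le\min(\frac12,C\delta)$.

Currents are unchanged when all conductances are multiplied by $e^{\beta_t\min_BJ}$. After this normalization, Lemma 2(ii) gives $|\partial_t\log w_t|\le CK\beta_t/t$. Since $|B|\le n_T$, it also gives $\log(18\sqrt\Lambda)\le CK\beta_t$. By Lemma 5, $|\partial_ti_t^x(e)|\le CK^2\beta_t^2/t$. Differentiating the equation for $H_t$, we obtain

$$\|\partial_tH_t\|_\infty\le C\|\partial_t\mathcal K_t\|\le C|B|K^2\frac{\beta_t^4}{t\,n_t}+C\sum_e|\partial_ta_t(e)| .$$

By Lemma 2(iii), the integral of the right-hand side over $[T,\infty)$ is at most $C\delta$. ∎

### 5.3 A band with few points is not crossed

**Lemma 7.** *Let $t\ge T\ge t_0$, $K\ge1$, $\ell\ge0$ and $B=\{\ell<J\le\ell+K\}$. If $|B|K^2\beta_T^4/n_T\le\delta_0$, then*

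$$\mathbb P\Big(J(\widetilde X_T)\le\ell,\ \sup_{T\le s\le t}J(\widetilde X_s)>\ell+K\Big)\le C\,t\,(1+|B|)\,e^{-K\beta_T}.$$

**Proof.** Start the process at time $T$ in $\{J\le\ell\}$, and kill it when it enters $\{J>\ell+K\}$. Let $m_s$ be its sub-probability law. Fix a connected component $B'$ of $B$, with the functions $H_s$ given by Lemma 6. For $y\in B'$, define

$$\overline m_s(y)=8H_s(y)\,e^{-\beta_s(J(y)-\ell)}\exp\Big(K(\beta_s-\beta_T)+\int_T^s\|\partial_u\log H_u\|_\infty\,du\Big).$$

This measure has three properties.

1. It is non-decreasing in $s$, since $J-\ell\le K$ on $B$.
2. It is proportional to $H_s\nu_s$, so its fluxes inside $B'$ balance at every point.
3. If $y\in B'$, $x\sim y$ and $J(x)\le\ell$, then Lemma 2(i) gives
$$m_s(x)\,\widetilde q_s(x,y)\le2q_0(x,y)\,e^{-\beta_s(J(y)-\ell)}\le\overline m_s(y)\,\widetilde q_s(y,x).$$

On $B'$, the forward equation for $m_s$ is a linear system with non-negative off-diagonal coefficients. Its source term is the inflow from $\{J\le\ell\}$. The three properties show that $\overline m$ is a supersolution of this system. Since $m_T=0$ on $B'$, the comparison principle gives

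$$m_s(y)\le\overline m_s(y)\le C\,e^{K(\beta_s-\beta_T)}\,e^{-\beta_s(J(y)-\ell)}.$$

The killing rate at any surviving point $y$ is at most $2e^{-\beta_s(\ell+K-J(y))}$. Each point of $B$ therefore contributes at most $Ce^{-K\beta_T}$ to the rate at which mass is killed. The set $\{J\le\ell\}$ contributes at most $2e^{-K\beta_T}$ in total. Integrating over $[T,t]$ completes the proof. ∎

## 6 Proof, last part: rate of convergence

Assume that $m^\star b<1$, and fix $\iota>0$ such that $3\iota<\alpha$ and $5\iota<1-m^\star b$.

### 6.1 Relaxation in a sublevel set

**Lemma 8.** *Let $1\le L\le t^\iota$, and let $D$ be the connected component of $x^\star$ in $\{J\le L\}$. Assume that $|D|\le t^\iota$. Run the process restricted to $D$ from time $t_1=t-t^{1-2\iota}$. As $t\to\infty$, its law satisfies*

$$m_t(x)=(1+o(1))\,\nu_t(x)/\nu_t(D),$$

*uniformly in $L$, in $x\in D$ and in the law at time $t_1$.*

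**Proof.** Lemma 6 applies with $B=D$, $K=L$ and $T=t_1$, because $\delta\le Ct^{3\iota-\alpha}\log^4t\to0$. Put $\pi_s=H_s\nu_s$. Then $H_s=1+o(1)$, and

$$\int_{t_1}^t\|\partial_s\log\pi_s\|_\infty\,ds\le C\delta+L(\beta_t-\beta_{t_1})=o(1).\tag{12}$$

Since $\pi_s$ is invariant, the density $f_s=m_s/\pi_s$ solves

$$\partial_sf_s=\mathcal L_s^*f_s-(\partial_s\log\pi_s)f_s,$$

where $\mathcal L^*_s$ is the Markov generator on $D$ whose rate from $x$ to $y$ is $\pi_s(y)\widetilde q_s(y,x)/\pi_s(x)$. Let $\widehat f$ solve $\partial_s\widehat f_s=\mathcal L_s^*\widehat f_s$ with $\widehat f_{t_1}=f_{t_1}$. By (12) and the comparison principle, $f_t=(1+o(1))\widehat f_t$.

Let $\bar f_s$ be the $\pi_s$-weighted mean of $\widehat f_s$, and put

$$\mathcal V_s=\sum_{x\in D}\pi_s(x)\big(\widehat f_s(x)-\bar f_s\big)^2,\qquad\mathcal E_s=\sum_{x,y\in D}\pi_s(x)\,\widetilde q_s(x,y)\big(\widehat f_s(x)-\widehat f_s(y)\big)^2 .$$

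Using invariance again, $\mathcal V_s'\le-\mathcal E_s+\|\partial_s\log\pi_s\|_\infty\mathcal V_s$.

We bound $\mathcal V_s$ by the path argument of Holley and Stroock [8]. Join $x\in D$ to $x^\star$ by a self-avoiding path of minimal elevation. This elevation is at most $\min(L,J(x)+m^\star)$, so the path stays in $D$. By Lemma 2(i), each of its edges satisfies $\pi_s(y)\widetilde q_s(y,y')\ge c\,e^{-\beta_sm^\star}\pi_s(x)$. The Cauchy–Schwarz inequality gives

$$\pi_s(x)\big(\widehat f_s(x)-\widehat f_s(x^\star)\big)^2\le C|D|\,e^{\beta_sm^\star}\mathcal E_s .$$

Summing over $x$, we get $\mathcal V_s\le Ct^{2\iota+m^\star b}\mathcal E_s$.

On $[t_1,t]$ we have $\min_D\pi_s\ge\frac12e^{-\beta_tL}$, and in particular $\mathcal V_{t_1}\le2e^{\beta_tL}$. Grönwall's lemma and (12) then yield

$$\|\widehat f_t-\bar f_t\|_\infty^2\le C\exp\big(2\beta_tt^\iota-c\,t^{1-4\iota-m^\star b}\big)\longrightarrow0 .$$

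Finally, $\bar f_t\,\pi_t(D)=\sum_x\pi_t\widehat f_t=1+o(1)$, and $\pi_t(D)\le C$ by $(G_\infty)$. Hence $f_t=(1+o(1))/\pi_t(D)$, which is the claim. ∎

### 6.2 Proof of Theorem 2

**Polynomial volume growth.** Let $\kappa<\infty$. The condition $\alpha>\alpha_\kappa$ is equivalent to $(1-2\alpha)(\kappa-1)<\alpha$. We can therefore choose $\zeta$ such that

$$\zeta>\max(0,1-2\alpha)\qquad\text{and}\qquad\zeta(\kappa-1)<\alpha .$$

Since $F$ is non-empty, there is $A>0$ with $t^{-A}=o(\mu_{\beta_t}(F))$. Choose $\tau\in(0,1)$ with $\tau\zeta\kappa<\iota$, and then $K\ge1$ with $Kb\tau\ge A+2$. Put $T=t^\tau$ and $u=T^\zeta$.

By Lemma 4, $\mathbb P(J(\widetilde X_T)>u)=O(t^{-A})$.

The set $\{u<J\le2u\}$ has at most $Cu^\kappa$ points and contains $\lfloor u/K\rfloor$ disjoint bands of the form $\{\ell<J\le\ell+K\}$. One of these bands, $B$, satisfies

$$|B|\le CKu^{\kappa-1}=CK\,T^{\zeta(\kappa-1)}.$$

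Since $\zeta(\kappa-1)<\alpha$, Lemma 7 applies to $B$ for large $t$, and its bound is $O(t^{2-Kb\tau})$. Therefore

$$\mathbb P\Big(\sup_{T\le s\le t}J(\widetilde X_s)>2u\Big)=O(t^{-A}).\tag{13}$$

Let $D$ be the component of $x^\star$ in $\{J\le2u+m^\star\}$. It contains $\{J\le2u\}$, by the definition of $m^\star$. Since $\tau\zeta\kappa<\iota$, it satisfies the hypotheses of Lemma 8 for large $t$.

Start the process restricted to $D$ at time $t_1$ from $\widetilde X_{t_1}$, or from $x^\star$ if $\widetilde X_{t_1}\notin D$. Outside the event in (13), it coincides with $\widetilde X$ up to time $t$. Hence

$$\mathbb P(\widetilde X_t\in F)=(1+o(1))\,\frac{\nu_t(F\cap D)}{\nu_t(D)}+O(t^{-A}).$$

We have $\nu_t(D)\ge1$ and $\nu_t(E\setminus D)\le Ce^{-2u}=O(t^{-A})$. The right-hand side is thus $(1+o(1))\mu_{\beta_t}(F)$. The other two assertions follow from $\mu_{\beta_t}(J=0)\to1$ and $\mu_{\beta_t}(J>\epsilon)\le Ce^{-(\beta_t-\bar\beta)\epsilon}$.

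**Finite partition function.** Let $\kappa=\infty$ and $\alpha>1/2$. Then $\int^\infty\eta_s^2\,ds<\infty$, so by (10) the variables $J(\widetilde X_T)$, $T\ge t_0$, are tight.

Fix $u\ge1$, and put $K=1+4/b$ and $T=\sqrt t$. For large $t$, Lemma 7 applies to the fixed finite band $\{u<J\le u+K\}$, and its bound tends to zero. Lemma 8 applies with $L=u+K+m^\star$. The same coupling as above gives

$$\limsup_{t\to\infty}\mathbb P\big(J(\widetilde X_t)>0\big)\le\sup_{T\ge t_0}\mathbb P\big(J(\widetilde X_T)>u\big).$$

Letting $u\to\infty$ completes the proof. ∎

## Appendix A. Proof of Lemma 5

**The first bound.** This is classical. Suppose that $i^x(e)\ne0$, and let $S$ be the set of vertices whose potential is at least that of the higher endpoint of $e$. On every boundary edge of $S$, including $e$, the current flows outwards. The total outflow is $\mathbf 1_{x\in S}-\mathbf 1_{o\in S}\le1$. Hence $|i^x(e)|\le1$.

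**Complex conductances.** By the chain rule and linearity of the derivative, it suffices to consider conductances $w_z(e')=w(e')\exp(z\vartheta(e'))$, with $\vartheta$ real and $|\vartheta|\le1$, and to bound the derivative of the current at $z=0$.

We let $z$ range over the closed complex unit disc. There, $\operatorname{Re}w_z\ge\exp(-1)\cos(1)\,w\ge w/6$ and $|w_z|\le3w$. If $V$ solves (11) with conductances $w_z$, multiplying by $\overline{V(y)}$ and summing over $y$ gives

$$\sum_{e'}w_z(e')\,|\nabla V(e')|^2=\overline{V(x)} .$$

The same computation shows that the homogeneous system has only the zero solution. So (11) has a unique solution, which is holomorphic in $z$.

Put $P=\sum_{e'}w(e')|\nabla V(e')|^2$. Taking real parts, and using Cauchy–Schwarz along a path from $x$ to $o$, we get

$$P/6\le|V(x)|\le\sqrt{|B|\,P/\min w}.$$

Thus $P\le36|B|/\min w$. The current $I(z)=w_z(e)\nabla V(e)$ therefore satisfies

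$$|I(z)|\le3\sqrt{w(e)P}\le M:=18\sqrt\Lambda$$

on the disc. On the real diameter, the first bound gives $|I|\le1$.

**Interpolation.** The function $\frac2\pi\big|\arg\frac{1+z}{1-z}\big|$ is bounded and harmonic on each open half-disc. It equals $0$ on the diameter and $1$ on the arc, and it is at most $2|z|$ for $|z|\le1/2$. The maximum principle for the subharmonic function $\log|I|$ gives

$$|I(z)|\le M^{2|z|}\qquad\text{for }|z|\le1/2 .$$

On the circle $|z|=1/\log M<1/2$, this bound is $\exp(2)<8$. Cauchy's estimate yields $|I'(0)|\le8\log M$. ∎
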